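# What a Frozen Min-Max Scaler Hides from Shapley Importance

Claude

*Autonomous unpublished manuscript*

### Extreme Tuples, Airport Games, and a Threshold at Dimension Four

**Abstract.** Shapley importance over a machine learning pipeline is defined by refitting the pipeline on every subset of the training data. To make it tractable, DataScope (Karlaš et al., 2022) fits the preprocessing once and *freezes* it, an approximation expected to be safe on large datasets. We ask: *"Does the frozen pipeline eventually blame the same tuples as the real one?"*

We answer this for a min-max scaler followed by a $K$-nearest-neighbor (KNN) classifier, on $n$ i.i.d. tuples with $d\ge2$ smooth, unbounded, light-tailed features, such as Gaussian ones. Under a nondegeneracy condition, the relative $\ell_p$ error of freezing tends to $0$ if $p\le\min\{2,d/(d-2)\}$ and to $1$ otherwise. In Euclidean norm, freezing is therefore consistent exactly when $d\le4$. From dimension five on, the true and frozen importance vectors become orthogonal, although the scaler is invertible and its metric converges. The most harmful and most helpful tuples are then column minima and maxima, and the frozen ranking places them $\Omega(n)$ positions from either end. We derive their limit law and give a correction that restores consistency in every $\ell_p$ norm with $d+1$ extra KNN evaluations.

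```python
def refitted(S):                      # the pipeline as written
    return knn_accuracy(MinMaxScaler().fit(X[S]), S)

def frozen(S):                        # the tractable proxy
    return knn_accuracy(MinMaxScaler().fit(X), S)
```
*Listing 1: The two utilities whose Shapley values we compare.*

## 1 Introduction

A common way to debug a model is to score its training tuples by their Shapley values and inspect the worst ones first [2]. These values average over exponentially many subsets, but for KNN classifiers they can be computed efficiently [3].

***Importance over Pipelines.*** Karlaš et al. [1] extend this to pipelines in which each output depends on few inputs. Fitted transformers fall outside that class, because they first *reduce* the dataset to a statistic and then *map* every tuple using it. Their system, DataScope, computes the statistic on the full dataset and reuses it for all subsets. Their leading example is the min-max scaler, and they expect the approximation to fail rarely when the training set is large.

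***A Favorable Test Case.*** Min-max scaling discards no information. On Gaussian data the ratios of the fitted ranges converge, and the limiting accuracy of KNN does not depend on those ratios anyway. Everything suggests a positive answer to the following question.

> *As the training set grows, does importance under a frozen min-max scaler approach importance under the refitted one?*

The answer depends on the dimension. The frozen values are spread over all tuples and have Euclidean norm of order $n^{-1/2}\log n$. The metric affects accuracy only at order $n^{-2/d}$, but a handful of tuples control it. For $d>4$, these few tuples outweigh all the others.

***Technical Contributions.***

**The first contribution** is the exact range of norms in which freezing is consistent, in every dimension (Theorem 4.1).

**The second contribution** describes what freezing misses for $d\ge5$: which tuples matter most, the limit law of their values, and where the frozen ranking puts them (Theorem 4.2).

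**The third contribution** is a correction that needs no sampling of subsets (Theorem 4.3).

## 2 Preliminaries

### 2.1 Min-Max Pipelines

Fix $d\ge2$ and an odd $K$. A tuple is $Z=(X,Y)\in\mathbb R^d\times\{\pm1\}$ with law $P$. The training set $D$ has $n$ independent tuples. The validation set is an independent sample from $P$ whose size is between two positive constant multiples of $n$.

For $\theta\in(0,\infty)^d$, the *$\theta$-distance* is $(\sum_j(x_j-x_j')^2/\theta_j^2)^{1/2}$. Let $\hat U(S,\theta)$ be the validation accuracy of majority vote among the $K$ nearest $\theta$-neighbors in $S$. Let $U(S,\theta)$ be its accuracy on a fresh *query* drawn from $P$. Both are unchanged when $\theta$ is multiplied by a positive scalar. For $|S|\le K$ we set both to $1/2$. Any other bounded convention changes each Shapley value by $O(1/n)$.

Let $R_j(S)$ be the maximum minus the minimum of feature $j$ over $S$. Fitting a min-max scaler on $S$ amounts to taking $\theta=R(S)$.

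**Extreme tuples.** A *direction* is one of the $2d$ vectors $e=\pm e_j$. Sort the values $\langle e,X_i\rangle$ as $x_{e,1}>\dots>x_{e,n}$. The tuple attaining $x_{e,r}$ has *rank $r$* in direction $e$. Let $T_{e,l}$ be the set of tuples of rank at most $l$, and let $\Delta_{e,l}=x_{e,l}-x_{e,l+1}$.

### 2.2 Shapley Values and Standard Tools

A game $w$ assigns a number to each $S\subseteq D$. Its Shapley value $\mathrm{Sh}_i(w)$ is the mean of $w(S\cup i)-w(S)$, where $S$ is the set of predecessors of $i$ in a uniformly random ordering. Regrouping by size gives [6, 7]
$$\mathrm{Sh}_i(w)=\frac{w(D)-w(\emptyset)}n+\frac1n\sum_{k=1}^{n-1}\delta_k(i).\tag{1}$$
Here $\delta_k(i)$ is the average of $w$ over the $k$-sets containing $i$, minus its average over the other $k$-sets.

We use the Berry–Esseen theorem and three further facts.

* *Efron–Stein* [11]. If $H$ is a function of independent variables and $H_i$ does not depend on the $i$-th, then $\operatorname{Var}H\le\sum_i\mathbb E(H-H_i)^2$.
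* *Relative VC bounds* [12]. Let $P_k$ be the empirical measure of $k$ samples. For a class of finite VC dimension, with probability $1-O(k^{-10})$ every member satisfies $P\le2P_k+C\log k/k$ and $P_k\le2P+C\log k/k$.
* *Rényi's representation* [14]. If $\tau_1>\tau_2>\cdots$ are sorted independent standard exponentials, then the variables $l(\tau_l-\tau_{l+1})$ are independent standard exponentials.

We write $\|\cdot\|_p$ for vector norms and $\|\cdot\|_{L^p}$ for norms of random variables. Positive constants $c,C$ may depend on $P$, $K$ and the bounds on the validation size. "With high probability" (w.h.p.) means with probability tending to one.

## 3 Data Importance under Refitting

### 3.1 Formal Problem Definition

The **true** and **frozen** importance vectors are
$$\varphi=\mathrm{Sh}\big(S\mapsto\hat U(S,R(S))\big),\qquad\varphi^*=\mathrm{Sh}\big(S\mapsto\hat U(S,R(D))\big).$$

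**Data model.** Let $f$ be the density of $X$, and let $m(x)=\mathbb E[Y\mid X=x]$. We assume the following throughout.

* **(A1) Smoothness and noise.** We have $f>0$, $\log f\in C^2$ and $m\in C^3$, with the derivatives up to these orders bounded by a polynomial. Also $\Pr(0<|m(X)|<1)>0$.
* **(A2) Tails.** For some $\beta>0$, the hazard rate of each $\langle e,X\rangle$ is asymptotic to a positive multiple of $x^{\beta-1}$ as $x\to\infty$.
* **(A3) Separate extremes.** For $e\ne e'$, the probability that $\langle e,X\rangle$ and $\langle e',X\rangle$ both lie in their upper tails of mass $\varepsilon$ is $o(\varepsilon)$.

The conditions on $X$ hold for every nondegenerate Gaussian, with $\beta=2$ and (A3) given by [15]. They also hold for independent logistic features, with $\beta=1$.

Define $Q_e$ by $\Pr(\langle e,X\rangle>Q_e(t))=\exp(-t)$. By (A2), there is $q_e>0$ with
$$Q_e(t)\sim q_et^{1/\beta},\qquad Q_e'(t)\sim(q_e/\beta)\,t^{1/\beta-1}.\tag{2}$$
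Neither game depends on the units of the features, so we choose units with $q_{e_j}+q_{-e_j}=1$.

**Feature coefficients.** Put $s=2/d$. Let $V(m_1,\dots,m_K)$ be the expected majority of independent signs with means $m_l$, and let $v(t)=V(t,\dots,t)$. Then $v'>0$ on $(-1,1)$. For $d\ge3$, define
$$a_j=\int f^{1-s}\,m\,v'(m)\,\big(\partial_j^2m+2\,\partial_jm\,\partial_j\log f\big)\,dx,\qquad g_j=2\kappa\Big(a_j-\frac1d\sum_la_l\Big).$$
Here $\kappa=(4dK\nu^s)^{-1}\sum_{l=1}^K\Gamma(l+s)/\Gamma(l)$, and $\nu$ is the volume of the unit ball. As Lemma 5.5 will show, $g_j$ measures the accuracy gained by widening the range of feature $j$.

Our nondegeneracy condition is $g\ne0$, meaning that the $a_j$ are not all equal. Since $\sum_jg_j=0$, both signs then occur. For $e=\pm e_j$ we write $g_e=g_j$ and $R_e=R_j$.

### 3.2 Prior Work and Challenges

Existing limit theorems describe a value through a first-order derivative of the utility. Tamine et al. [4] obtain a leading term of order $\log n/n$ for smooth functions of a bounded mean embedding. Liu et al. [5] prove, for penalized risk minimization and gradient flow, that $n\varphi_i$ approaches a fixed function of $Z_i$ in mean square over the sample.

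Neither result applies here, because a range is not an average. A single tuple changes it by a relative amount of order $1/\log n$, and this affects the neighbor lists of queries throughout the space. Moreover, the metric is fitted on the same sample that supplies the neighbors.

## 4 The Cost of Freezing

### 4.1 Overview

Let $p_d=2$ for $d\le4$, and $p_d=d/(d-2)$ for $d\ge5$.

**Theorem 4.1.** *If $d\ge5$, assume $g\neq0$. Then, in probability,*
$$\frac{\|\varphi-\varphi^*\|_p}{\|\varphi\|_p}\longrightarrow\begin{cases}0,&1\le p\le p_d,\\[2pt]1,&p_d<p\le\infty.\end{cases}$$

The case $p=1$ confirms the expectation of [1] for the bulk of the data. In the second case we prove more, namely $\|\varphi^*\|_p/\|\varphi\|_p\to0$. Section 5 develops the framework, and Appendix A.10 derives the three theorems of this section from it.

### 4.2 The Tuples That Freezing Misses

Let $B$ be the beta function and $E_1,E_2,\dots$ independent standard exponentials. Put
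$$\zeta_r=\sum_{l\ge r}B(l,1-s)\,\frac{E_l}{l}.$$

**Theorem 4.2.** *Let $d\ge5$ and $g\ne0$. Fix positive integers $r$ and $t$.*

1. *If $i$ has rank $r$ in direction $e$, then $n^{2/d}(\log n)\,\varphi_i$ converges in distribution to $(g_eq_e/\beta)\,\zeta_r$.*
2. *W.h.p., each of the $t$ tuples with the smallest $\varphi_i$ has rank at most $t$ in a direction with $g_e<0$. The same holds for the $t$ largest values, with $g_e>0$.*
3. *W.h.p., each of these $2t$ tuples has at least $cn$ tuples below it and at least $cn$ above it in the ordering by $\varphi^*$.*
4. *The cosine of the angle between $\varphi$ and $\varphi^*$ tends to $0$ in probability. So does the cosine between $\varphi$ and $(\psi(Z_i))_{i\le n}$, for every fixed $\psi$ with $0<\mathbb E\psi^2<\infty$.*

By part 3, a user following the frozen ranking inspects a constant fraction of the data before reaching the most harmful tuple. By part 4, no rescaling of $\varphi$ has a nonzero mean-square limit of the kind found in [5].

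### 4.3 Correcting the Frozen Values

Put $L=\lceil\log n\rceil$ and $h=1/\log n$. The correction has three steps.

1. For each feature $j$, let $R^{(j)}$ be $R(D)$ with its $j$-th entry multiplied by $1+h$. For $e=\pm e_j$, set $\hat g_e=\big(\hat U(D,R^{(j)})-\hat U(D,R(D))\big)/h$.
2. For each direction, compute the vector
$$\pi_e=\sum_{l=1}^LB(l,1-s)\,\frac{\Delta_{e,l}}{R_e(D)}\,\mathbf 1_{T_{e,l}}.$$
3. Output $\hat\varphi=\varphi^*+\sum_e\hat g_e\pi_e$.

**Theorem 4.3.** *Let $d\ge5$ and $g\ne0$. For every $1\le p\le\infty$, we have $\|\varphi-\hat\varphi\|_p/\|\varphi\|_p\to0$ in probability.*

Step 2 is a variant of the airport formula of Littlechild and Owen [8], which shares each gap equally among the $l$ players beyond it. Their weight $1/l=B(l,1)$ becomes $B(l,1-2/d)$ here, because the metric matters more in small subsets.

### 4.4 Special Case: Gaussian Features with Logistic Labels

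Let $X\sim N(0,I_d)$ and $m(x)=\tanh z$, where $z=\langle\lambda,x\rangle$ and $\lambda\neq0$. The common change of units multiplies all $a_j$ by the same positive factor. Under the isotropic weight $f^{1-s}$, the mean of $x_j$ given $z$ is $\lambda_jz/|\lambda|^2$. Hence
$$a_j\propto\lambda_j^2\int f^{1-s}\,\tanh z\;v'(\tanh z)\Big(\tanh''z-\frac{2z\tanh'z}{|\lambda|^2}\Big)dx.$$
The integrand is negative for $z\ne0$. So $g_j$ is a positive multiple of $|\lambda|^2/d-\lambda_j^2$, and $g\ne0$ unless all $|\lambda_j|$ coincide.

For example, take $d=5$ and $\lambda=e_1$. W.h.p. the most harmful tuple is the minimum or maximum of the one informative feature, and its label agrees with the Bayes rule. The most helpful tuple is an extreme of a feature that is pure noise.

**Discussion: What Is Not Claimed.** The results are asymptotic with $d$ and $K$ fixed. We report no experiments, and logarithmic factors may delay the separation when $d$ is close to four. The theorems do not cover bounded features or the transformers in the experiments of [1]. For $d\le4$ and $p>2$, our proof of failure uses the sampling noise of the validation set, and we offer no correction.

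## 5 Analytical Framework: Separating the Scaler from the Neighbors

The main idea is that $\varphi$ equals $\varphi^*$ plus the Shapley vector of a game that sees only the size and ranges of a subset, up to a small error. All proofs are in the appendix.

Let $S_k$ be a uniformly random $k$-subset of $D$, which is itself an i.i.d. sample. Estimates in $k$ are for large $k$ and are uniform in $n\ge k$. The finitely many small sizes are covered by trivial bounds.

### 5.1 From Utility Errors to Importance Errors

**Lemma 5.1.** *Let $w$ be a random game. Suppose $\|w(S_k)-\gamma_k\|_{L^2}\le\epsilon_k$, where $\gamma_k$ may depend on the data but not on the choice of $S_k$. Then*
$$\mathbb E\|\delta_k/n\|_2\le\frac{\sqrt2\,\epsilon_k}{\sqrt{k(n-k)}}.$$

If $\mathbb E|w(D)-w(\emptyset)|=O(1)$, summing in (1) gives the following bounds.

| $\epsilon_k$ | $\mathbb E\lVert\mathrm{Sh}(w)\rVert_2$ |
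|---|---|
| $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| $o(k^{-1/2})$ | $o(n^{-1/2}\log n)$ |
| $O(k^{-s}/\log k)$, with $s<1/2$ | $O(n^{-s}/\log n)$ |

In the last row, the sizes $k\le\varepsilon n$ contribute a fraction $O(\varepsilon^{1/2-s})$ of the bound. The bound therefore improves to $o(n^{-s}/\log n)$ if, in addition, $\epsilon_k=o(n^{-s}/\log n)$ uniformly over $k\ge\varepsilon n$, for each $\varepsilon>0$.

### 5.2 Ranges and Neighbors

Put $\theta(S)=R(S)/(\log|S|)^{1/\beta}$ and $M_e(S)=\max_{i\in S}\langle e,X_i\rangle$.

**Lemma 5.2.**

1. *$\|M_e(S_k)-Q_e(\log k)\|_{L^4}\le C(\log k)^{1/\beta-1}$. Hence $\|\theta(S_k)-\theta^{(k)}\|_{L^4}\le C/\log k$ for deterministic vectors $\theta^{(k)}\to\mathbf 1$ with $|\theta^{(k+1)}-\theta^{(k)}|=O(1/k)$.*
2. *There is a cube $\Theta=[1/2,C]^d$, with $C\ge2$, such that $\Pr(\theta(S_k)\notin\Theta)=O(k^{-10})$.*
3. *Uniformly in $l\le L$,*
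$$\frac{x_{e,l}}{(\log n)^{1/\beta}}=q_e+o_P(1),\qquad\frac{\Delta_{e,l}}{(\log n)^{1/\beta}}=(1+o_P(1))\frac{q_eE_{e,l}}{\beta\,l\log n},$$
*where for each $e$ the $E_{e,l}$ are independent standard exponentials. For fixed $N$, the sets $T_{e,N}$ are pairwise disjoint w.h.p.*

The next lemma is a version of Stone's cone argument [10].

**Lemma 5.3.** *Fix $N$. For $x\notin S$, the queries that have $x$ among their $N$ nearest $\theta$-neighbors in $S\cup\{x\}$ lie in a set from a fixed class of finite VC dimension. The probability $W(x,S,\theta)$ of this set satisfies $\|W(x,S_k,\theta)\|_{L^4}\le C/k$ for all deterministic $x,\theta$. With probability $1-O(k^{-10})$, also $\sup_{x,\theta}W(x,S_k,\theta)\le C\log k/k$. This holds for any density, with constants depending only on $d$ and $N$.*

Call $H(S,\theta,\theta')$ *local* if it is the probability, over a query, of an event determined by the query, by $\theta,\theta'$, and by a fixed number of the query's nearest $\theta$-neighbors in $S$. The accuracy $U$ is local. For deterministic parameters, define
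$$\bar H_k(\theta,\theta')=\mathbb EH(S_k,\theta,\theta'),\qquad A_k(\theta)=\mathbb EU(S_k,\theta),\qquad\xi(S,\theta)=U(S,\theta)-A_{|S|}(\theta).$$

**Lemma 5.4.** *Let $H$ be local.*

1. *For deterministic $\theta,\theta'$, we have $\operatorname{Var}H(S_k,\theta,\theta')\le C/k$.*
2. *If $(\theta,\theta')$ is a function of the values $(x_{e,1},x_{e,2})_e$, then $H(D,\theta,\theta')=\bar H_n(\theta,\theta')+O_P(n^{-1/2})$.*
3. *For both $\theta=\theta(S_k)$ and $\theta=\theta(D)$, we have $\|\xi(S_k,\theta)-\xi(S_k,\mathbf 1)\|_{L^2}=o(k^{-1/2})$.*

Expansions of the following kind are classical; see Snapp and Venkatesh [9]. We prove the version we need, which allows unbounded support and is uniform in the metric.

**Lemma 5.5.** *Uniformly over $\theta\in\Theta$, we have $A_{k+1}(\theta)-A_k(\theta)=o(1/k)$. For $d\ge3$ there are constants $A$ and $\eta\in(0,1)$ such that, uniformly over $\Theta$,*
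$$A_k(\theta)=A+k^{-s}F(\theta)+O(k^{-s-\eta}),\qquad F(\theta)=\kappa\Big(\prod_j\theta_j\Big)^{-s}\sum_ja_j\theta_j^2.$$
*In particular $\nabla F(\mathbf 1)=g$. For $d=2$, we have $A_k(\theta)=A+O(k^{-2/3})$.*

### 5.3 The Two Components of Importance

Define the *scaler game* $b(S)=A_{|S|}(\theta(S))$, with $b(S)=1/2$ for $|S|\le K$. Let $\chi=\mathrm{Sh}(b)$ and $\varphi^\circ=\mathrm{Sh}(U(\cdot,\mathbf 1))$.

**Proposition 5.6.** *Both $\|\varphi^*-\varphi^\circ\|_2$ and $\|\varphi-\varphi^*-\chi\|_2$ are $o_P(n^{-1/2}\log n)$.*

The frozen component is spread out, and it gives little weight to the extremes.

**Proposition 5.7.**

1. *W.h.p., $\|\varphi^*\|_1\ge c\log n$ and $\|\varphi^*\|_2\le Cn^{-1/2}\log n$.*
2. *$\|\varphi^*\|_\infty=O_P(n^{-1}\log^2n)$.*
3. *If $i$ has a fixed rank in some direction, then $\varphi_i^*=o_P(n^{-1}\log n)$.*

The scaler component is small in low norms. For $d\ge5$ it concentrates on the extremes.

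**Proposition 5.8.**

1. *For $1\le p\le p_d$, we have $\|\chi\|_p=o_P(n^{1/p-1}\log n)$. For $p_d<p\le2$, we have $\|\chi\|_p=O_P(n^{-s}/\log n)$.*
2. *If $d\ge5$, then $\|\chi-n^{-s}\sum_eg_e\pi_e\|_2=o_P(n^{-s}/\log n)$.*

Finally, the remainder in Proposition 5.6 can matter for $p>2$, even in the plane.

**Proposition 5.9.** *For every $d\ge2$, the tuple $i$ with the largest first feature satisfies $|\varphi_i|\ge n^{-1/2}/\log n$ w.h.p.*

## 6 Related Work

**Importance over pipelines.** Data Shapley was introduced in [2], and efficient KNN algorithms in [3]. The refitted game and the freezing approximation both come from [1]. Shapley values of minima and maxima as query answers have been studied for their computational complexity [21]. We know of no earlier analysis of the error caused by freezing a scaler.

**Asymptotics and sensitivity.** The closest limit theorems are [4, 5]. Our frozen values have the scale $\log n/n$ found in [4], whereas Theorem 4.2 exhibits a polynomially larger scale with a random limit. Kwon and Zou [17] treat marginal contributions as U-statistics, as we do in Appendix A.7. The covariance identity behind Lemma 5.1 appears in Mao and Liu [6]. Other work studies how values respond to changes in the kernel [18], the validation set [19], or the utility [20].

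**Nearest-neighbor statistics.** The competition between a bias of order $n^{-2/d}$ and fluctuations of order $n^{-1/2}$ is familiar from matching estimators [16]. Our results show that under min-max scaling the Shapley value assigns part of this bias to a few tuples, which then head the ranking.

## 7 Conclusion

For the distributions studied here, freezing a min-max scaler preserves KNN Shapley importance in $\ell_p$ exactly when $p\le\min\{2,d/(d-2)\}$. Above dimension four it describes the typical tuple correctly but misses both ends of the ranking. The missing values are those of a weighted airport game and can be restored cheaply. Convergence of a fitted statistic is thus not enough to justify freezing it, even when the transformation loses no information.

## References

[1] B. Karlaš, D. Dao, M. Interlandi, B. Li, S. Schelter, W. Wu, C. Zhang. Data debugging with Shapley importance over end-to-end machine learning pipelines. arXiv:2204.11131, 2022.

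[2] A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. ICML, 2019.

[3] R. Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. PVLDB 12, 2019.

[4] M. Tamine, B. Heymann, M. Vono, P. Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374, 2026.

[5] Z. Liu, K. Lee, Y. Zhang, W. Tang. Shapley density: A population approach to data valuation. arXiv:2612.09480, 2026.

[6] X. Mao, J. Liu. SCALE: Size-conditioned approximation of Data Shapley via local expansions. arXiv:2612.14248, 2026.

[7] P. Kolpaczki, V. Bengs, M. Muschalik, E. Hüllermeier. Approximating the Shapley value without marginal contributions. AAAI, 2024.

[8] S. Littlechild, G. Owen. A simple expression for the Shapley value in a special case. Management Science 20, 1973.

[9] R. Snapp, S. Venkatesh. Asymptotic expansions of the $k$ nearest neighbor risk. Ann. Statist. 26, 1998.

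[10] C. Stone. Consistent nonparametric regression. Ann. Statist. 5, 1977.

[11] B. Efron, C. Stein. The jackknife estimate of variance. Ann. Statist. 9, 1981.

[12] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM Probab. Stat. 9, 2005.

[13] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 1948.

[14] A. Rényi. On the theory of order statistics. Acta Math. Acad. Sci. Hungar. 4, 1953.

[15] M. Sibuya. Bivariate extreme statistics, I. Ann. Inst. Statist. Math. 11, 1960.

[16] A. Abadie, G. Imbens. Large sample properties of matching estimators for average treatment effects. Econometrica 74, 2006.

[17] Y. Kwon, J. Zou. Beta Shapley: A unified and noise-reduced data valuation framework for machine learning. AISTATS, 2022.

[18] S. Shin, D. Rho, M. Kang. On the low rank theory of Data Shapley: A kernel perspective. arXiv:2611.36228, 2026.

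[19] Y. Shen, Z. Yang, H. Liu. Validation-induced Shapley shifts: How validation structure distorts data valuation. arXiv:2607.03675, 2026.

[20] H. Diehl, A. Wilson. Semivalue-based data valuation is arbitrary and gameable. arXiv:2506.12619, 2025.

[21] C. Standke, B. Kimelfeld. Tractability frontiers of the Shapley value for aggregate conjunctive queries. arXiv:2509.13565, 2025.

## A Proofs and Details

### A.1 Proof of Lemma 5.1

Condition on the game and put $t=k/n$. Then
$$\delta_k(i)=\frac{\operatorname{Cov}(w(S_k),\mathbf 1\{i\in S_k\})}{t(1-t)}.$$
The covariance matrix of the $n$ indicators has largest eigenvalue $t(1-t)n/(n-1)\le2t(1-t)$. Applying Cauchy–Schwarz to each unit linear combination of them gives
$$\|\delta_k/n\|_2^2\le\frac{2\operatorname{Var}(w(S_k))}{k(n-k)}.$$
This conditional variance has expectation at most $\epsilon_k^2$. ∎

### A.2 Proof of Lemma 5.2

Write $M_e(S_k)=Q_e(\log k+G)$, where $\log k+G$ is the maximum of $k$ standard exponentials. Then $\Pr(G>t)\le\exp(-t)$ and $\Pr(G<-t)\le\exp(-\exp t)$. When $G\ge-\frac12\log k$, (2) gives
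$$|M_e(S_k)-Q_e(\log k)|\le C(\log k)^{1/\beta-1}(1+|G|)^{1+1/\beta}.$$
The remaining event has probability at most $\exp(-\sqrt k)$. It is negligible because $\mathbb EM_e(S_k)^8\le Ck$. Part 1 follows with
$$\theta_j^{(k)}=\frac{Q_{e_j}(\log k)+Q_{-e_j}(\log k)}{(\log k)^{1/\beta}}.$$

For any small fixed $\varepsilon>0$, we have $-\varepsilon\log k\le G\le10\log k$ with probability $1-O(k^{-10})$. This gives part 2.

For part 3, write $x_{e,l}=Q_e(\tau_l)$. Both $\tau_1/\log n$ and $\tau_{L+1}/\log n$ tend to $1$ in probability. So (2) and Rényi's representation give both estimates. With probability arbitrarily close to one, every $T_{e,N}$ lies in the corresponding tail of mass $C/n$, for $C$ large. By (A3), the expected number of tuples in two such tails is $o(1)$. ∎

### A.3 Proof of Lemma 5.3

In the $\theta$-geometry, cover the space by a fixed number of polyhedral cones with apex $x$ and angular diameter below $60^\circ$. Intersect each cone with the open ball about $x$ whose radius is the distance to the $N$-th nearest point of $S$ in that cone. The radius is infinite if there is no such point.

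A query in the cone but outside this ball is strictly closer to those $N$ points than to $x$. So the union of the truncated cones contains all the queries in question.

The mass of each truncated cone is stochastically at most the $N$-th smallest of $k$ uniform variables. This gives the moment bound. The unions are built from boundedly many halfspaces and ellipsoids, so they form a class of finite VC dimension. Each contains $O(1)$ sample points, and the relative VC bound gives the uniform estimate. ∎

### A.4 Proof of Lemma 5.4

*(Part 1.)* Deleting tuple $i$ changes $H$ by at most $W(X_i,S_k\setminus i,\theta)$. Apply Efron–Stein and Lemma 5.3.

*(Coupling.)* Take the box each of whose $2d$ faces cuts off a halfspace of probability $k^{-3/4}$. Let $S'$ and $D''$ be independent samples of sizes $k$ and $n$. Set $Z_i=Z_i'$ if $i\le k$ and both $X_i'$ and $X_i''$ lie in the box. Otherwise set $Z_i=Z_i''$. The resulting $D$ has law $P^n$. Let $S$ consist of its first $k$ tuples.

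Except with probability $O(\exp(-ck^{1/4}))$, two things hold. First, $S$ has at least two points beyond every face. The two largest values of $S$ and of $D$ in each direction then agree with the corresponding values computed from $D''$, which are independent of $S'$. Second, $S$ and $S'$ differ in $O(k^{1/4})$ positions.

A query whose relevant neighbors in $S$ and in $S'$ avoid these positions has the same neighbors in both. Apply the uniform bound of Lemma 5.3 to every $S\setminus i$ and $S'\setminus i$. With probability $1-O(k^{-9})$,
$$\sup_{\theta,\theta'}|H(S,\theta,\theta')-H(S',\theta,\theta')|\le Ck^{-3/4}\log k.$$
So, at an $L^2$ cost of $o(k^{-1/2})$, we may take the parameters in parts 2 and 3 to be independent of the sample. Part 2 now follows from part 1.

*(Part 3.)* Fix $\theta$. Let $\alpha_k(\theta)$ be the probability that the ordered lists of the $K+1$ nearest neighbors of a query differ under $\theta$ and $\mathbf 1$. Let $J_i$ be the absolute change in $U(S,\theta)-U(S,\mathbf 1)$ when $i$ is deleted.

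A query contributes to $J_i$ only if its lists differ and $i$ is among the first $K$ entries of one of them. By symmetry, $\mathbb EJ_i\le C\alpha_k(\theta)/k$. Lemma 5.3 gives $\|J_i\|_{L^4}\le C/k$. Since $\mathbb EJ_i^2\le(\mathbb EJ_i)^{2/3}(\mathbb EJ_i^4)^{1/3}$, Efron–Stein yields
$$\|\xi(S,\theta)-\xi(S,\mathbf 1)\|_{L^2}^2\le C\alpha_k(\theta)^{2/3}/k.$$

The lists agree if all consecutive ratios of the $K+2$ smallest Euclidean distances exceed $\max_j\theta_j/\min_j\theta_j$. For each query, these distances multiplied by $k^{1/d}$ converge in law to distinct positive numbers, because $f$ is continuous and positive. Hence $\alpha_k(\theta)\to0$ as $(k,\theta)\to(\infty,\mathbf 1)$. By Lemma 5.2, both fitted parameters tend to $\mathbf 1$ in probability, uniformly in $n\ge k$. ∎

### A.5 Proof of Lemma 5.5

*(Increments.)* Delete a random tuple from $k+1$ samples. With probability $K/(k+1)$ it is one of the $K$ neighbors of the query $X'$, and the next neighbor takes its place. Therefore
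$$|A_{k+1}(\theta)-A_k(\theta)|\le\frac Ck\,\mathbb E\max_{l\le K+1}|m(X_{(l)})-m(X')|,$$
where $X_{(l)}$ is the $l$-th neighbor. The neighbors converge to $X'$ uniformly over $\Theta$, so this is $o(1/k)$.

*(Expansion.)* Let $\tilde O$ hide powers of $\log k$. Call a query $x$ *good* if $|x|\le(\log k)^{2/\beta}$ and $f(x)\ge k^{-3/4}$. The other queries have total probability $\tilde O(k^{-3/4})$.

Fix a good $x$ and put $\rho_0=k^{-1/(8d)}$. The $\theta$-ball of radius $\rho\le\rho_0$ about $x$ has mass
$$\mu(\rho)=\nu f(x)\rho^d\Big(\prod_j\theta_j\Big)(1+\tilde O(\rho)).$$
Since $k\mu(\rho_0)\ge ck^{1/8}$, the neighbor distances $\rho_1,\dots,\rho_K$ are at most $\rho_0$, except with probability $O(\exp(-ck^{1/8}))$. The variable $\mu(\rho_l)$ has law $\mathrm{Beta}(l,k+1-l)$, so
$$\mathbb E[\rho_l^2;\ \rho_K\le\rho_0]=\Big(k\nu f(x)\prod_j\theta_j\Big)^{-s}\,\frac{\Gamma(l+s)}{\Gamma(l)}\,(1+\tilde O(\rho_0)).$$

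Given the distances, the neighbors are independent. The $l$-th is at $x+\rho_l(\theta_j\sigma_j)_j$, where the unit vector $\sigma$ has density proportional to the value of $f$ at that point. By Taylor's theorem, its label has conditional mean
$$m_l=m(x)+\frac{\rho_l^2}{2d}\sum_j\theta_j^2\big(\partial_j^2m+2\,\partial_jm\,\partial_j\log f\big)(x)+\tilde O(\rho_l^3).$$
The conditional accuracy is $\frac12(1+m(x)V(m_1,\dots,m_K))$, and $\partial_lV(t,\dots,t)=v'(t)/K$. Expand $V$ and integrate over good $x$. This gives the stated formula with $A=\frac12(1+\mathbb E[m\,v(m)])$ and error $\tilde O(k^{-s}\rho_0+k^{-3/4})$, but with the integrals $a_j$ restricted to good $x$.

For $d=2$, the restricted integrals are $\tilde O(1)$, which proves the claim. For $d\ge3$ we have $s\le2/3<3/4$, and it remains to bound the omitted part of $a_j$. The low-density region contributes $\tilde O(k^{-3(1-s)/4})$. By Hölder's inequality and (A2), the region $|x|>(\log k)^{2/\beta}$ contributes less than any power of $1/k$. This also shows that $a_j$ is finite. ∎

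### A.6 Proof of Proposition 5.6

Given the training data, $\hat U-U$ has mean zero and variance $O(1/n)$ for each subset and metric. By the first row of the table in Section 5.1, we may replace $\hat U$ by $U$ in both games. For $|S|=k$,
$$U(S,\theta(D))-U(S,\mathbf 1)=\xi(S,\theta(D))-\xi(S,\mathbf 1)+\big[A_k(\theta(D))-A_k(\mathbf 1)\big],$$
$$U(S,\theta(S))-U(S,\mathbf 1)-b(S)=\xi(S,\theta(S))-\xi(S,\mathbf 1)-\big[A_k(\mathbf 1)\big].$$
The bracketed terms do not depend on the choice of $S$. Lemma 5.4(3) and the second row of the table bound $\|\varphi^*-\varphi^\circ\|_2$ and $\|\varphi-\varphi^\circ-\chi\|_2$ by $o_P(n^{-1/2}\log n)$. ∎

### A.7 Proof of Proposition 5.7

*(Part 1.)* By Proposition 5.6, it suffices to treat $\varphi^\circ$. Take the orthogonal Hoeffding decomposition [11, 13] of $U(S_k,\mathbf 1)$. Let $\psi_k$ be its first-order kernel and $\sigma_j^2$ the total variance of order $j$. Lemmas 5.3 and 5.4 give $|\psi_k|\le C/k$ and $\sum_j\sigma_j^2\le C/k$.

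Consider a component indexed by a $j$-set. Its coefficient in $\delta_k(i)$ is $t_j=\binom{k-1}{j-1}/\binom{n-1}{j-1}$ if the set contains $i$, and $-t_jj/(n-j)$ otherwise. So the order-$j$ part of $\delta_k(i)$ has second moment
$$\sigma_j^2\,t_j\,\frac jk\,\frac n{n-j}.$$
Since $t_j\le(k/n)^{j-1}$, this is at most $4\sigma_j^2/n$ for $2\le j\le k\le n/2$. The first-order part is $\psi_k(Z_i)-\sum_{l\ne i}\psi_k(Z_l)/(n-1)$. Thus, for $k\le n/2$,
$$\|\delta_k(i)-\psi_k(Z_i)\|_{L^2}\le C/\sqrt{kn}.$$
For $k>n/2$, use Lemma 5.1 with $\epsilon_k=Ck^{-1/2}$. With $\Psi=\sum_{k\le n/2}\psi_k$, we obtain
$$\big\|\varphi^\circ-(\Psi(Z_i)/n)_i\big\|_2=O_P(n^{-1/2}),\qquad|\Psi|\le C\log n.$$
This proves the upper bound.

For the lower bound, let $\tau(Z)=m(X)(Y-m(X))$. Condition on all features, and write $m_l=m(X_{(l)})$ for the neighbors of the query $X'$. Multilinearity of $V$ gives
$$k\,\mathbb E[\psi_k\tau]=\mathbb E\Big[U(S_k,\mathbf 1)\sum_{i\in S_k}\tau(Z_i)\Big]=\frac12\,\mathbb E\Big[m(X')\sum_{l\le K}m_l(1-m_l^2)\,\partial_lV(m_1,\dots,m_K)\Big].$$
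This converges to $\frac12\mathbb E[m^2(1-m^2)v'(m)]$, which is positive by (A1). Since $|\tau|\le2$, we get $\mathbb E|\Psi|\ge c\log n$. Chebyshev's inequality for $\frac1n\sum_i|\Psi(Z_i)|$ finishes the proof.

*(Part 2.)* Let $\bar W(S)=\sup_{x,\theta}W(x,S,\theta)$, so that $\mathbb E\bar W(S_k)\le C\log k/k$. Apply the relative VC bound to the validation set. W.h.p., every marginal contribution to every $S$ with $|S|>K$ is then at most $2\bar W(S)+C\log n/n$ in absolute value.

The average of $\bar W$ over the $k$-sets avoiding $i$ is at most $n/(n-k)$ times its average over all $k$-sets. Hence
$$n\|\varphi^*\|_\infty=O_P\Big(\log n\sum_{k=1}^{n-1}\frac n{k(n-k)}\Big)=O_P(\log^2n).$$

*(Part 3.)* Let $i$ have rank $r$ in direction $e$. Condition on the indices and values of the tuples in $\bigcup_{e'}T_{e',r}$. These determine $i$ and $\theta(D)$. The other tuples are i.i.d. from $P$ conditioned on the box
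$$\mathcal B=\{x:\langle e',x\rangle<x_{e',r}\text{ for all }e'\},$$
and $P(\mathcal B^c)=O_P(1/n)$.

The conditional mean of $n|\varphi_i^*|$ is at most $O(1)+\sum_kw_k$. Here $w_k$ is the probability that a query has $i$ among its $K$ neighbors when $i$ joins a random $k$-set. Removing the at most $2dr$ conditioned tuples from that set can only increase $w_k$.

Fix $\varepsilon\in(0,1)$. Lemma 5.3, applied to the conditioned law, gives $w_k\le C/k+P(\mathcal B^c)$. So the sizes $k>n^{1-\varepsilon}$ contribute at most $C\varepsilon\log n+O_P(1)$.

Now consider $k\le n^{1-\varepsilon}$. The queries $x$ that lie outside $\mathcal B$ or have $\langle e,x\rangle>Q_e((1-\varepsilon)\log n)$ have mass $O_P(n^{\varepsilon-1})$. They contribute $O_P(1)$ in total. W.h.p., all other queries are at $\theta(D)$-distance at least $c_\varepsilon(\log n)^{1/\beta}$ from $X_i$, and $\mathcal B$ can be cut into $O_\varepsilon(1)$ cells of smaller diameter. Such a query uses $i$ only if its cell holds fewer than $K$ sample points. A cell of conditional mass $\mu$ therefore contributes at most
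$$O(1)+\sum_{k\ge0}\mu\Pr(\mathrm{Bin}(k,\mu)<K)=O(1)+K.$$
Altogether the conditional mean is at most $C\varepsilon\log n+O_P(1)$. Since $\varepsilon$ is arbitrary, Markov's inequality gives the claim. ∎

### A.8 Proof of Proposition 5.8

*(Part 1.)* Let $S$ be a sample of size $k$, and let $S^+$ add one independent tuple. Let $\mathcal E$ be the event that this tuple lies outside the bounding box of $S$. By Lemma 5.2(2), we may discard the event that $\theta(S)$ or $\theta(S^+)$ is outside $\Theta$.

Off $\mathcal E$, the two parameters are proportional, so $b(S^+)-b(S)=o(1/k)$ by Lemma 5.5. On $\mathcal E$, the difference is $O(k^{-2/3})$ if $d=2$. If $d\ge3$, its absolute value is at most
$$Ck^{-s}\big(|\theta(S)-\theta^{(k)}|+|\theta(S^+)-\theta^{(k)}|+k^{-\eta}\big).$$

Given the unordered set $S^+$, the event $\mathcal E$ has probability at most $2d/(k+1)$. Given $S$, its probability is at most a sum of $2d$ variables with law $\mathrm{Beta}(1,k)$, which has $L^2$ norm $O(1/k)$. Lemma 5.2(1) and Cauchy–Schwarz now give, for $1\le p\le2$,
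$$\|b(S^+)-b(S)\|_{L^p}=o(1/k)+O(k^{-s-1/p}/\log k).$$
Each $\chi_i$ is an average of such differences, with $k$ uniform in $\{0,\dots,n-1\}$. By Minkowski's inequality,
$$\big(\mathbb E\|\chi\|_p^p\big)^{1/p}\le n^{1/p-1}\Big(o(\log n)+C\sum_{k=2}^n\frac{k^{-s-1/p}}{\log k}\Big).$$
If $p\le p_d$, then $s+1/p\ge1$ and the sum is $O(\log\log n)$. If $p_d<p\le2$, the sum is $O(n^{1-s-1/p}/\log n)$.

*(Part 2: linearization.)* Put $\omega_k=\Gamma(k+1-s)/k!\sim k^{-s}$. Apply Lemma 5.5, expand $F$ at $\theta^{(k)}$, and use Lemma 5.2(1, 2). Since $\nabla F(\theta^{(k)})\to g$, we obtain
$$b(S_k)=\gamma_k+\omega_k\langle g,\theta(S_k)\rangle+o_{L^2}(k^{-s}/\log k)$$
with $\gamma_k$ deterministic.

Next, replace the normalization $(\log k)^{1/\beta}$ in $\theta(S_k)$ by $(\log n)^{1/\beta}$. After adjusting $\gamma_k$, this adds an $L^2$ error of at most
$$C\,\frac{k^{-s}}{\log k}\Big(1-\Big(\frac{\log k}{\log n}\Big)^{1/\beta}\Big).$$
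Both errors satisfy the condition following the table in Section 5.1. We are left with the game $\omega_{|S|}(\log n)^{-1/\beta}\sum_eg_eM_e(S)$.

*(Truncation.)* For nonempty $S$,
$$M_e(S)=x_{e,1}-\sum_{l\le L}\Delta_{e,l}\mathbf 1\{S\cap T_{e,l}=\emptyset\}-\big(x_{e,L+1}-M_e(S)\big)_+.$$
The first term does not depend on $S$. The last is a $1$-Lipschitz function of $M_e(S)$, so by Lemma 5.2(1) it contributes $\epsilon_k=O(k^{-s}/\log k)$.

For $k\ge\varepsilon n$, the last term is nonzero with probability at most $(1-\varepsilon)^L=o(1)$. It is bounded by $M_e(D)-M_e(S_k)$, whose $L^4$ norm is $O_\varepsilon((\log n)^{1/\beta-1})$. On these sizes it therefore contributes $\epsilon_k=o(n^{-s}/\log n)$. We conclude that $\|\chi-\mathrm{Sh}(\tilde b)\|_2=o_P(n^{-s}/\log n)$, where
$$\tilde b=\sum_eg_e\sum_{l\le L}\frac{\Delta_{e,l}}{(\log n)^{1/\beta}}\,w_{T_{e,l}},\qquad w_T(S)=-\omega_{|S|}\mathbf 1\{S\cap T=\emptyset\}.$$

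*(Airport game.)* Let $|T|=l$. For $i\in T$, the beta integral and the binomial theorem give
$$\begin{aligned}\mathrm{Sh}_i(w_T)&=\sum_k\binom{n-l}k\frac{k!\,(n-1-k)!}{n!}\,\omega_k\\&=\omega_n\int_0^1\sum_k\binom{n-l}kt^{k-s}(1-t)^{n-1-k}\,dt=\omega_nB(l,1-s).\end{aligned}$$
The values sum to $\omega_0$, and $l\,\omega_nB(l,1-s)=O((l/n)^s)$. So for $l\le L$, each player outside $T$ receives $O(1/n)$. These entries contribute $O_P(n^{-1/2})$ to the Euclidean norm of $\mathrm{Sh}(\tilde b)$, which is negligible.

Finally, $B(l,1-s)=O(l^{s-1})$ and $\|\mathbf 1_{T_{e,l}}\|_p=l^{1/p}$. Lemma 5.2(3) and the triangle inequality give, for $p>p_d$ and uniformly in $N\ge1$,
$$\Big\|\sum_{N\le l\le L}B(l,1-s)\frac{\Delta_{e,l}}{R_e(D)}\mathbf 1_{T_{e,l}}\Big\|_p=O_P\Big(\frac{N^{s+1/p-1}}{\log n}\Big).\tag{3}$$
In particular $\|\pi_e\|_2=O_P(1/\log n)$. We may therefore replace $\omega_n$ by $n^{-s}$ and $(\log n)^{1/\beta}$ by $R_e(D)$. ∎

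### A.9 Proof of Proposition 5.9

Let $\phi(x)\in[-2,2]$ be the Shapley value of $i$ in the game whose value is the refitted prediction at $x$, taken to be $0$ when $|S|\le K$. By linearity, $\varphi_i$ is the validation average of $Y'\phi(X')/2$. We show that $\phi\ge c$ on a set that is not too small.

Fix a large $N$. Let $\theta^+=\theta(D)$ and $\theta^-=R(D\setminus i)/(\log n)^{1/\beta}$. By Lemma 5.2(3), the following hold w.h.p.

* The sets $T_{e,N}$ are disjoint.
* Every $S$ that meets all of them has $R(S)/(\log n)^{1/\beta}\in[0.9,1.1]^d$.
* The vectors $\theta^\pm$ differ only in the first coordinate, by some $\gamma\ge(\log n)^{-5/4}$.

Fix a closed ball $\mathcal O$ on which $|m|<1$. For $x\in\mathcal O$, let $z_1,\dots,z_{N+1}$ be its nearest $\theta^-$-neighbors in $D$. W.h.p. these exclude $i$ for all $x\in\mathcal O$. Call $x$ *critical* if:

1. the consecutive $\theta^-$-distances have ratio above $2$, except for the pair $z_K,z_{K+1}$;
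2. $z_{K+1}$ is closer than $z_K$ under $\theta^+$;
3. the labels of $z_1,\dots,z_{K-1}$ sum to zero, $z_K$ has label $-1$, and $z_{K+1}$ has label $+1$.

*(Critical queries have $\phi\ge c$.)* Let $S$ be the predecessors of $i$ in a random ordering. With probability at least $1-(2d+K+1)/N$, the set $S$ meets every $T_{e,N}$ and contains more than $K$ of $z_1,\dots,z_N$.

In that case, adding $i$ increases only the first range. Passing between two metrics in $[0.9,1.1]^d$ changes distance ratios by a factor below $2$, so only the relative order of $z_K$ and $z_{K+1}$ can matter. By condition 2, the squared distance to $z_{K+1}$ minus that to $z_K$ is decreasing in $\theta_1$. Hence the marginal contribution of $i$ is nonnegative.

The contribution equals $2$ if $S$ contains $z_1,\dots,z_{K+1}$ and the extremes of $D\setminus i$. This has probability at least $1/(2d+K+2)$. For $N$ large, therefore,
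$$\phi(x)\ge\frac2{2d+K+2}-\frac{2(2d+K+1)}N\ge c.$$

*(Mass of critical queries.)* First take deterministic $\theta^\pm\in[0.9,1.1]^d$ with $\theta^+=\theta^-+\gamma e_1$. Let $y_l$ be the displacement of $z_l$ from $x$, multiplied by $n^{1/d}$ and divided coordinatewise by $\theta^-$. The joint density of $y_1,\dots,y_{N+1}$ is bounded below on each bounded set of ordered configurations, uniformly in $x\in\mathcal O$ and large $n$. The label pattern also has probability at least $c$.

Put $\varrho=1-(\theta_1^-/\theta_1^+)^2\ge c\gamma$. Condition 2 holds whenever
$$y_{K,1}^2\le\tfrac14|y_K|^2,\qquad y_{K+1,1}^2\ge\tfrac34|y_{K+1}|^2,\qquad|y_K|^2<|y_{K+1}|^2<(1+\varrho/2)|y_K|^2.$$
Together with condition 1, this leaves a bounded set of configurations of volume at least $c\gamma$. So the expected mass of critical queries is at least $c\gamma$. This mass is a local statistic. By Lemma 5.4(2), at the fitted parameters it is at least $c\gamma-O_P(n^{-1/2})\ge(\log n)^{-3/2}$ w.h.p.

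*(Anti-concentration.)* Given $D$, the summands $Y'\phi(X')$ are independent and bounded. W.h.p. their variance is at least $\int(1-m^2)\phi^2f\ge c(\log n)^{-3/2}$. The Berry–Esseen theorem then gives
$$\Pr\big(|\varphi_i|<n^{-1/2}/\log n\ \big|\ D\big)\le C(\log n)^{3/4}\Big(\frac1{\log n}+\frac1{\sqrt n}\Big)\to0.\qquad∎$$

### A.10 Proofs of the Main Theorems

**Theorem 4.2.** Since $s<1/2$, we have $n^{-1/2}\log n=o(n^{-s}/\log n)$. Combine Propositions 5.6, 5.7(1) and 5.8(2) with Lemma 5.2(3) and (3). For each fixed $N$,
$$\big\|n^s(\log n)\varphi-y^N\big\|_2=o_P(1)+O_P(N^{s-1/2}),\tag{4}$$
where the $O_P$ bound is uniform in $N$ and
$$y^N=\sum_e\frac{g_eq_e}\beta\sum_{l\le N}B(l,1-s)\frac{E_{e,l}}l\,\mathbf 1_{T_{e,l}}.$$
W.h.p. the $2d$ summands have disjoint supports. Letting $n\to\infty$ and then $N\to\infty$ proves part 1.

For part 2, take $N>t$ and a tuple outside $\bigcup_{g_e<0}T_{e,t}$. If it lies in $T_{e,N}$ for some $e$ with $g_e<0$, compare it with the $t$ tuples of that $T_{e,t}$. Otherwise its entry in $y^N$ is nonnegative, and we compare it with $T_{e,t}$ for any $e$ with $g_e<0$. In both cases those $t$ entries are smaller by at least
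$$\min_{g_e<0}\frac{|g_e|q_e}{\beta t}\,B(t,1-s)\,E_{e,t}.$$
This margin is bounded away from zero in probability, uniformly in $n$ and $N$. So (4) transfers the comparison to $\varphi$. The largest values are treated in the same way.

For part 3, note that $\sum_i\varphi_i^*=O(1)$. By Proposition 5.7(1), w.h.p. the positive and negative parts of $\varphi^*$ each have $\ell_1$ norm at least $2c_0\log n$, for some $c_0>0$. Entries of size below $c_0\log n/n$ account for at most half of this. Cauchy–Schwarz and the $\ell_2$ bound then force at least $cn$ entries of each sign to have size at least $c_0\log n/n$. Now apply part 2 and Proposition 5.7(3).

For part 4, the vector $y^N$ has at most $2dN$ nonzero entries. Its norm is bounded away from zero in probability, uniformly in $N$. By (4), $\varphi$ is asymptotically orthogonal to every random vector $y$ with $\|y\|_\infty/\|y\|_2\to0$ in probability. The vector $\varphi^*$ has this property by Proposition 5.7. So does $(\psi(Z_i))_i$, because $\max_i\psi(Z_i)^2=o_P(n)$. ∎

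**Theorem 4.1.** Let $p\le p_d$. Propositions 5.6 and 5.8(1), with Hölder's inequality, give $\|\varphi-\varphi^*\|_p=o_P(n^{1/p-1}\log n)$. Proposition 5.7(1) gives $\|\varphi^*\|_p\ge cn^{1/p-1}\log n$ w.h.p. So the relative error tends to $0$.

Let $p>p_d$. Proposition 5.7(2) gives $\|\varphi^*\|_p=O_P(n^{1/p-1}\log^2n)$. If $d\le4$, then $1/p-1<-1/2$, and Proposition 5.9 gives $\|\varphi\|_p\ge n^{-1/2}/\log n$ w.h.p. If $d\ge5$, then $1/p-1<-s$, and by Theorem 4.2(1), $n^s(\log n)\|\varphi\|_p$ is bounded away from zero in probability. In both cases $\|\varphi^*\|_p/\|\varphi\|_p\to0$, so the relative error tends to $1$. ∎

**Theorem 4.3.** By Lemma 5.4(2) and the validation variance, each accuracy computed in step 1 equals $A_n$ at its parameter, up to $O_P(n^{-1/2})$. Since $\theta(D)\to\mathbf 1$ in probability, Lemma 5.5 gives
$$\hat g_e=n^{-s}(g_e+o_P(1))+O_P\big((n^{-s-\eta}+n^{-1/2})\log n\big)=n^{-s}(g_e+o_P(1)).$$
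Put $\hat\chi=\sum_e\hat g_e\pi_e$. By (3), $\|\hat\chi\|_p=O_P(n^{-s}/\log n)$ for every $p>p_d$. Proposition 5.8(2) gives $\|\chi-\hat\chi\|_2=o_P(n^{-s}/\log n)$.

Suppose $p\le p_d$. The vector $\hat\chi$ has $O(\log n)$ nonzero entries, so $\|\hat\chi\|_p=O_P(n^{-s})=o_P(n^{1/p-1}\log n)$. The consistency of $\varphi^*$ therefore carries over to $\hat\varphi$.

Suppose $p>p_d$. It suffices to show that both terms of
$$\varphi-\hat\varphi=(\varphi-\varphi^*-\chi)+(\chi-\hat\chi)$$
have $\ell_p$ norm $o_P(n^{-s}/\log n)$. For the first term this follows from Proposition 5.6 and Hölder's inequality. For the second it is immediate when $p\ge2$. When $p<2$, choose $p'\in(p_d,p)$. Proposition 5.8(1) and (3) give $\|\chi-\hat\chi\|_{p'}=O_P(n^{-s}/\log n)$. Interpolating between $\ell_{p'}$ and $\ell_2$ completes the proof. ∎
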